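# CONSENSUS OF NETWORKED AGENTS WITH NOISY MEASUREMENTS AND NO CLOCK: TIME-INVARIANT ALGORITHMS AND ALMOST SURE EXPONENTIAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus under additive measurement noise is normally obtained from a step size that decreases with time, and convergence is then polynomial. This paper shows that the time dependence can be removed, without adding any memory variable, when each agent knows its own state exactly. The noises are i.i.d. with finite variance and an even, positive, continuous density. We construct a Lipschitz averaging rule whose step size is a fixed sawtooth function of the agent's own state. On every strongly connected digraph, and from every initial state with no coordinate on a given lattice, this one rule achieves mean square and strong consensus. Almost every path converges exponentially, with an exponent that depends on the graph only through the agent's number of neighbors. With a smaller gain, convergence persists under state-dependent switching with uniform joint strong connectivity. On a fixed digraph, for initial states with a bounded, compactly supported density, the step size function can be chosen to bring the limit arbitrarily close in mean square to the weighted initial average. Finally, for general continuous time-invariant rules, we show that nontrivial consensus from almost every initial state is possible exactly on digraphs with a spanning tree, that the limit must lie in a nowhere dense set, and that relative measurements alone never suffice.

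**Key words.** multiagent systems, consensus problems, measurement noise, time-invariant algorithms, stabilization by noise, almost sure convergence

**AMS subject classifications.** 93E03, 93E15, 93A14, 60J05

## 1. Introduction

Repeated local averaging is the basic mechanism by which distributed agents agree on a common value. With exact measurements it needs no clock and no memory besides the state, and it converges exponentially. Additive measurement noise changes this picture. Under constant weights the agents stay close to one another, but their common value performs a random walk [19].

Huang and Manton [7] restored convergence with a step size $a_t$ satisfying $\sum a_t=\infty$ and $\sum a_t^2<\infty$. Their approach has been extended to random link failures [9], Markovian and arbitrary switching [6], and general time-varying digraphs [5]. Its limits are also understood. In continuous time the two step size conditions are necessary for mean square average-consensus [15]. The error is asymptotically normal on a polynomial scale [8], and open-loop gains give no mean square rate better than $1/t$ [3]. Constant gains are known to suffice when the noise intensity vanishes with the disagreement [14, 16], but that is a different assumption on the channel.

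In this paper we ask whether persistent additive noise really forces the agents to follow a schedule. The model of [7] gives each agent exact knowledge of its own state, whereas the algorithm there uses only differences between measurements and that state. We show that the unused information can replace the clock. Let $m_t^i$ be the average of agent $i$'s current measurements, let $\{\cdot\}$ denote the fractional part, and consider

$$x_{t+1}^i=x_t^i+\frac{\Delta}{2}\min\Big(1-\{x_t^i/\Delta\},\ 4\{x_t^i/\Delta\}\Big)\tanh\big(2\kappa(m_t^i-x_t^i)\big). \tag{1}$$

Here $\Delta>0$ is arbitrary, $0<\kappa\le \Delta/(4(\sigma^2+\Delta^2))$, and $\sigma^2$ bounds the noise variance. Suppose the noises are i.i.d. with an even, positive, continuous density, and no agent starts on $\Delta\mathbb Z$. Then (1) achieves mean square and strong consensus on every strongly connected digraph, at an almost sure exponential rate (Theorem 9). To our knowledge, no nontrivial time-invariant memoryless rule was previously known to reach exact consensus under such noise.

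Under the same noise assumption we prove the following further results.

- With a smaller $\kappa$, consensus persists under state-dependent switching and asynchronous updates, given uniform joint strong connectivity (Theorem 10).
- On a fixed strongly connected digraph, if the initial state has a bounded density with bounded support, another step size function makes the limit approximate the weighted initial average to any prescribed accuracy (Theorem 12).
- For continuous rules, a common origin, a nowhere dense set of limits, and some exceptional initial states are all unavoidable (Theorem 13).
- If the agents may use different continuous rules, nontrivial strong consensus from almost every initial state is possible exactly when the digraph has a spanning tree (Theorem 15).

The mechanism is as follows. Just below a zero of the step size, the measurement noise acts multiplicatively on the agent's distance to that zero. If the neighbors are at the same zero or higher, the noise contracts this distance. If some are at a lower zero and none is higher, the distance grows and the agent is released. The logarithm of the distance thus accumulates evidence of agreement. The main task is to exclude endless cycles of capture and release, and the asymmetry of the sawtooth is designed for this.

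Several ingredients have precedents. Stabilization by multiplicative noise is classical [12]. Absorption at zeros of a state-dependent gain occurs in learning algorithms [13], and testing boundary equilibria by logarithmic growth rates is standard in stochastic ecology [2]. State-dependent susceptibility appears in noise-free opinion dynamics [1], lattice-valued agreement in quantized consensus [10], and saturation of noisy measurements in [4]. Data-driven step sizes go back to [11], and multiplicative adaptation can give fast convergence to a point near a root [17]. Those two schemes store the step size in an additional variable.

Section 2 formulates the problem, and section 3 studies the dynamics near a zero of the step size. Section 4 proves consensus, and section 5 examines the consensus value. Section 6 gives restrictions on general time-invariant rules, section 7 treats leader following and spanning trees, and section 8 concludes.

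## 2. Formulation of the time-invariant consensus problem

There are $n\ge2$ agents with real states $x_t^i$, $t=0,1,\dots$, on a probability space with filtration $\{\mathcal F_t\}$. The initial vector $x_0$ is $\mathcal F_0$-measurable. At time $t$, agent $i$ has an $\mathcal F_t$-measurable neighbor set $\mathcal N_t^i$, not containing $i$, of cardinality $d_t^i$. The digraph $G_t$ has an edge from $k$ to $i$ when $k\in\mathcal N_t^i$. As in [7], agent $i$ knows $x_t^i$ and observes

$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_t^i. \tag{2}$$

**(A1)** The array $(w_t^{ik})_{i\ne k}$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Its entries are i.i.d. with a fixed density $p$ that is even, continuous, and everywhere positive. Their variance is at most $\sigma^2$.

Gaussian, Laplace, and logistic noises are examples. We use one of two connectivity conditions.

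**(A2)** $G_t\equiv G$ is a fixed strongly connected digraph. We then write $d_i$ for $d_t^i$.

**(A2′)** For some integer $B$, the union of any $B$ consecutive digraphs $G_t$ is strongly connected almost surely (a.s.).

Condition (A2) implies (A2′) with $B=1$. Under (A2′) the graphs may depend on the whole past, and every agent has a neighbor at least once in any $B$ consecutive steps.

Fix $\kappa>0$ and put

$$R=\frac1{2\kappa},\qquad g(v)=R\tanh(v/R).$$

If $d_t^i\ge1$, let $m_t^i$ be the average of the measurements (2), and write

$$m_t^i-x_t^i=e_t^i+\bar w_t^i,\qquad e_t^i=\frac1{d_t^i}\sum_{k\in\mathcal N_t^i}x_t^k-x_t^i,$$

where $\bar w_t^i$ is the average of the corresponding noises. The algorithm is

$$x_{t+1}^i=x_t^i+a(x_t^i)\,v_t^i,\qquad v_t^i=g(m_t^i-x_t^i). \tag{3}$$

If $d_t^i=0$, we set $v_t^i=e_t^i=0$.

**Definition 1.** A periodic Lipschitz function $a:\mathbb R\to[0,1]$, with period $\Lambda$ and zero set $Z$, is *$(\kappa,\Delta)$-admissible* if the following hold.

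(i) Distinct points of $Z$ are at distance at least $\Delta$.

(ii) For each $z\in Z$ there is $\ell_z>0$ such that $a(z-u)=\kappa u$ and $a(z+u)\ge4\kappa u$ for $0\le u\le \ell_z$.

(iii) With $\ell=\kappa^{-1}\max a$, some $z_b\in Z$ satisfies $a(z_b-u)=\kappa u$ for $0\le u\le\ell$.

The points of $z_b+\Lambda\mathbb Z$ are called *barriers*. Note that $\ell<\Lambda$.

**Example 2.** If $\kappa\Delta\le1$, the sawtooth $a(x)=\kappa\Delta\min(1-\{x/\Delta\},4\{x/\Delta\})$ is admissible, with $Z=\Delta\mathbb Z$, $\Lambda=\Delta$, and $\ell=4\Delta/5$. Every zero is a barrier, and (3) becomes (1).

**(A3)** The function $a$ is $(\kappa,\Delta)$-admissible, $E|x_0|^2<\infty$, and a.s. no coordinate of $x_0$ lies in $Z$.

**Definition 3** (see [7]). The agents reach *strong consensus* if all $x_t^i$ converge a.s. to one random variable $x^*$. They reach *mean square consensus* if the states are square integrable and all converge to one $x^*$ in mean square.

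We use without further comment the maximal inequality for nonnegative supermartingales, Lévy's zero–one law, the conditional Borel–Cantelli lemma, and the strong law for bounded martingale differences [18].

## 3. Behavior near a zero of the step size

**Lemma 4.** *Assume* (A1) *and* (A3).

(i) *We have $|x_{t+1}^i-x_t^i|\le Ra(x_t^i)\le\ell/2$. If $d_t^i\ge1$, then $x_{t+1}^i$ is a convex combination of $x_t^i$ and $m_t^i$.*

(ii) *Almost surely no state ever lies in $Z$.*

(iii) *Let $z\in Z$ and $u_t=z-x_t^i$. If $0<u_t\le\ell_z$, or if $z$ is a barrier and $0<u_t\le\ell$, then*

$$u_{t+1}=u_t(1-\kappa v_t^i)\in(u_t/2,\ 3u_t/2). \tag{4}$$

(iv) *An agent that is below a barrier remains below it.*

*Proof.* Part (i) holds because $g(v)$ has the sign of $v$ and $|g(v)|\le\min(|v|,R)$. An agent outside $Z$ either stays where it is or moves to a point with a continuous conditional law. Since $Z$ is countable, (ii) follows. Part (iii) follows from (3) and $\kappa|g|<1/2$. For (iv), use (iii) within distance $\ell$ of the barrier and (i) farther away. ∎

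Let $\bar w_d$ be the average of $d$ independent variables with density $p$. Its density is even, positive, and lower semicontinuous, hence bounded away from zero on compact sets. In view of (4), define

$$\lambda_d(e)=E\ln\big(1-\kappa g(e+\bar w_d)\big)\quad(d\ge1),\qquad\lambda_0\equiv0.$$

Each $\lambda_d$ is continuous and nonincreasing.

**Lemma 5.** *Assume* (A1) *and let $d\ge1$.*

(i) $-\kappa^2\sigma^2/d\le\lambda_d(0)<0$.

(ii) *There is $\tau>0$, depending only on $n,p,\kappa$, such that $E(1-\kappa g(e+\bar w_d))^{1/2}\le1$ for all $e\ge-\tau$ and $d<n$.*

(iii) *If*

$$\kappa\le\frac{\Delta}{4(\sigma^2+\Delta^2)}, \tag{5}$$

*then $\lambda_d(-\Delta/d)\ge\kappa\Delta/(2d)$.*

*Proof.* The variable $g(\bar w_d)$ is nondegenerate and has mean zero. Strict concavity gives $\lambda_d(0)<0$ and $E(1-\kappa g(\bar w_d))^{1/2}<1$. Continuity and monotonicity in $e$ then give (ii).

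Since $1-4\kappa^2v^2\le g'(v)\le1$, integration gives

$$Eg(e+\bar w_d)=c_d(e)\,e,\qquad 1-4\kappa^2(e^2+\sigma^2)\le c_d(e)\le1. \tag{6}$$

By symmetry and the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\lambda_d(-s)\ge\kappa c_d(s)s-\kappa^2(s^2+\sigma^2/d).$$

Taking $s=0$ completes (i). Under (5) we have $c_d(\Delta/d)\ge3/4$, so

$$\lambda_d(-\Delta/d)\ge\frac\kappa d\Big(\frac{3\Delta}4-\kappa(\Delta^2+\sigma^2)\Big)\ge\frac{\kappa\Delta}{2d}.\qquad∎$$

Averaging over $d$ neighbors divides both the pull of one lower neighbor and the noise variance by $d$. This is why (5) does not involve the graph.

A two-agent model shows that some restriction like (5) is needed. Let the agents observe each other and use the sawtooth. Fix $\kappa$ and take $\Delta$ so small that $\lambda_1(-\Delta-\delta)<0$ for some $\delta\in(0,\ell)$. Start one agent just below $0$ and the other just below $\Delta$. While both remain within $\delta$ of these zeros, both have $e_t^i\ge-\Delta-\delta$. By (4), each log-distance is then bounded above by a random walk with negative drift. If the initial distances are small enough, the agents converge to different limits with positive probability. Thus an excessive slope has the same effect as a step size that decreases too quickly in [7].

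## 4. Consensus seeking on strongly connected digraphs

Throughout this section we assume (A1), (A2′), and (A3).

### 4.1. Boundedness of the states

Barriers cannot be crossed upward. The next lemma shows that a barrier also has a fixed chance of stopping the whole group from above. Its bound is uniform over configurations, including those in which some agents are arbitrarily close to higher zeros.

**Lemma 6.** *There is $c>0$, depending only on $n,B,p,\kappa,\Lambda$, with the following property. Let $T$ be a stopping time and $z$ an $\mathcal F_T$-measurable barrier. On the event $\{T<\infty,\ \min_i x_T^i>z\}$,*

$$P\big(x_t^i\ge z-\ell\text{ for all }i\text{ and all }t\ge T\mid\mathcal F_T\big)\ge c.$$

*Proof.* Write $u_t^i=z-x_t^i$ and $I_t=\{i:u_t^i>0\}$. By Lemma 4(iv), $I_t$ is nondecreasing. Call a configuration *safe* if $u_t^i\le\ell$ for all $i$. Let $r=\min(\ell/2,\tau)$ and choose $N$ such that

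$$(1-\kappa g(1))^N\le\frac{\min(1/2,\tau/\Lambda)}{4n^2}\le\frac r{4n^2\ell}.$$

Starting from a safe configuration at a stopping time, consider a round consisting of two phases.

In the first phase we require that all noises exceed $\Lambda+1$ for $NB$ consecutive steps. This has a fixed conditional probability $q>0$. On this event, by induction over the steps, every measurement exceeds $z+1$ and the configuration stays safe. No agent crosses $z$ from above, by Lemma 4(i). Each agent below $z$ updates at least $N$ times, and each update multiplies its distance by at most $1-\kappa g(1)$. Let $I$ be the set of agents below $z$. At the end of the phase,

$$Y_t:=\sum_{i\in I}(u_t^i)^{1/2}\le\tfrac12\sqrt r.$$

The second phase runs until the first time $S$ at which $Y_t\ge\sqrt r$ or $I_t\ne I$. Before $S$ all states exceed $z-r$, so $e_t^i\ge-\tau$ for $i\in I$. By (4) and Lemma 5(ii), $Y_{t\wedge S}$ is a nonnegative supermartingale. With conditional probability at least $1/2$ it never reaches $\sqrt r$.

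On that event there are two possibilities. If $S=\infty$, the configuration is safe forever. Otherwise $I_t$ has grown at time $S$. The configuration is still safe then, because the new members have $u_S^i\le\ell/2$, and we begin another round.

The configuration at $T$ is safe, and $I_t$ can grow at most $n$ times. The lemma follows with $c=(q/2)^{n+1}$. ∎

**Corollary 7.** *For $k\ge0$,*

$$P\Big(\sup_t|x_t|_\infty>|x_0|_\infty+(2k+1)\Lambda\ \Big|\ \mathcal F_0\Big)\le(1-c)^k.$$

*Proof.* By Lemma 4(iv), all states stay below $\max_i x_0^i+\Lambda$. Let $z_0$ be the largest barrier below $\min_i x_0^i$, and put $z_k=z_0-2k\Lambda$. Set $T_0=0$, and for $k\ge1$ let $T_k$ be the first time some state is below $z_{k-1}-\ell$. At that time all states are at least $z_{k-1}-3\ell/2>z_k$. Lemma 6 gives $P(T_{k+1}<\infty\mid\mathcal F_{T_k})\le1-c$ on $\{T_k<\infty\}$. Finally, no state goes below $z_k$ unless $T_k<\infty$. ∎

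### 4.2. Convergence of the individual states

An agent whose step size does not tend to zero will eventually be carried arbitrarily far down by the noise. Corollary 7 excludes this.

**Lemma 8.** *Almost surely each $x_t^i$ converges to a point $z^i\in Z$, and $x_t^i<z^i$ for all large $t$.*

*Proof.* Fix $i$ and an integer $M\ge1$. Let $\Omega_M$ be the event that $x_t\in[-M,M]^n$ for all $t$, and let

$$C_M=\{x\in[-M,M]:\operatorname{dist}(x,Z)\ge1/M\}.$$

*Step 1.* Let $J=(-3R/4,3R/4)$. Consider the scalar chain $X_{k+1}=X_k+a(X_k)U_k$, with $U_k$ independent and uniform on $J$. Let $\phi_k(x)$ be the probability that, starting from $x$, it is below $-M$ at some step $j\le k$. The functions $\phi_k$ are lower semicontinuous and nondecreasing in $k$.

For $x\notin Z$, let $b$ be the infimum of the points reachable from $x$ by finitely many controls in $J$ along paths avoiding $Z$. We claim that $b=-\infty$. If $b$ is finite and not in $Z$, then $a$ is bounded away from zero near $b$, so one can pass below $b$. If $b\in Z$, one can reach $b+u$ with $0<u\le\ell_b$. The control $-2R/3$ then moves the state down by at least $4u/3$, again below $b$. In both cases a small change of the last control avoids $Z$. This proves the claim.

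By continuity in the controls, for each $x\notin Z$ we have $\phi_k(x)>0$ for some $k$. Compactness gives $N$ and $q>0$ such that $\phi_N\ge q$ on $C_M$.

*Step 2.* If $x_t\in[-M,M]^n$ and $d_t^i\ge1$, then $|e_t^i|\le2M$. Hence the conditional law of $v_t^i$ dominates $\beta$ times the uniform law on $J$, for a constant $\beta\in(0,1]$. We claim that for every finite stopping time $T$,

$$P(\Omega_M^c\mid\mathcal F_T)\ge\beta^k\phi_k(x_T^i). \tag{7}$$

This is clear for $k=0$. For the induction step, wait until the first time $T'\ge T$ at which $i$ has a neighbor, and note that $x_{T'}^i=x_T^i$. If $x_{T'}$ is outside the cube, $\Omega_M^c$ has occurred. Otherwise apply (7) at time $T'+1$ and use the domination.

Thus $P(\Omega_M\mid\mathcal F_t)\le1-\beta^Nq$ whenever $x_t^i\in C_M$. On $\Omega_M$ this conditional probability tends to one, so $x_t^i$ visits $C_M$ only finitely often. The events $\Omega_M$ increase to an event of probability one. Therefore $\operatorname{dist}(x_t^i,Z)\to0$ a.s. The increments then tend to zero by Lemma 4(i). Since the zeros are separated, $x_t^i$ converges to some $z^i\in Z$.

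*Step 3.* By the domination in Step 2 and the conditional Borel–Cantelli lemma, $v_t^i<-2R/3$ infinitely often. Such a value takes an agent in $(z^i,z^i+\ell_{z^i}]$ below $z^i$. By (4), an agent in $[z^i-\ell_{z^i},z^i)$ is still below $z^i$ at the next step. Since $x_t^i\to z^i$, the last assertion follows. ∎

### 4.3. Mean square and strong consensus

**Theorem 9.** *Assume* (A1)–(A3) *and* (5). *Then algorithm* (3) *achieves mean square and strong consensus, with $x^*\in Z$. For every $i$,*

$$\lim_{t\to\infty}\frac1t\ln|x_t^i-x^*|=\lambda_{d_i}(0)<0\qquad\text{a.s.}$$

*Proof.* Let $u_t^i=z^i-x_t^i$. By Lemma 8, (4) holds for all large $t$. The variables $\ln(1-\kappa v_t^i)-\lambda_{d_t^i}(e_t^i)$, $t\ge0$, are bounded martingale differences. Hence

$$\ln u_t^i=\sum_{s<t}\lambda_{d_s^i}(e_s^i)+o(t)\qquad\text{a.s.} \tag{8}$$

Fix a sample path on which these statements hold. Let $S$ be the set of agents with the largest limit, and suppose $S$ is not the whole group. By strong connectivity, some $i\in S$ has a neighbor outside $S$. Then $\lim_t e_t^i\le-\Delta/d_i$. By (8) and Lemma 5(iii), $u_t^i\to\infty$, a contradiction.

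All limits therefore equal one random variable $x^*$, and $e_t^i\to0$. Now (8) gives the exponent. By Corollary 7, $\sup_t|x_t|$ is square integrable, so dominated convergence gives mean square consensus. ∎

**Theorem 10.** *Assume* (A1), (A2′), (A3), *and $\kappa\le\Delta/(4n^2B(\sigma^2+\Delta^2))$. Then* (3) *achieves mean square and strong consensus, with $x^*\in Z$. For every $i$,*

$$\limsup_{t\to\infty}\frac1t\ln|x_t^i-x^*|\le\frac1B\max_{1\le d<n}\lambda_d(0)<0\qquad\text{a.s.}$$

*Proof.* Relation (8) used only (A2′). Define $S$ as before and suppose it is not the whole group. For $i\in S$ we have $e_s^i\le o(1)$, so every summand in (8) is at least $-\kappa^2\sigma^2-o(1)$. In each window of $B$ steps, some agent of $S$ has a neighbor outside $S$. The corresponding summand is at least $\kappa\Delta/(2n)-o(1)$. The total over $i\in S$ and over one window is therefore at least

$$\frac{\kappa\Delta}{2n}-nB\kappa^2\sigma^2-o(1)\ge\frac{\kappa\Delta}{4n}-o(1).$$

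Thus $\sum_{i\in S}\ln u_t^i\to\infty$, a contradiction. The rate follows from (8), since every agent updates at least once per window. Mean square consensus follows as before. ∎

*Remark.* In both theorems $\sum_t a(x_t^i)<\infty$ a.s., and every agent travels a finite total distance. The realized step sizes thus violate the usual condition $\sum a_t=\infty$.

## 5. The consensus value and the direction of invariance

The sawtooth favors low values, since its limit cannot exceed the first zero above $\min_i x_0^i$. We now show that this bias can be removed. Assume (A2). Let $H$ be the stochastic matrix with $H_{ik}=1/d_i$ for each neighbor $k$ of $i$, and let $\pi$ be its stationary probability vector. For an undirected graph $\pi_i$ is proportional to $d_i$, so $\pi$ is the direction of invariance of [7], up to normalization.

We use a constant step size $h$ with narrow notches at the zeros. An agent with a substantial drift is likely to jump over a notch. Once the group nearly agrees, it moves slowly and is caught.

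### 5.1. A step size with narrow notches

Let $M$ and $1/\Delta$ be positive integers, and let $0<\theta\le R/2$. Let $A$ be the continuous function equal to $1$ for $|s|\ge\theta$, equal to $\kappa|s|$ on $[-\theta/2,0]$, and linear on $[-\theta,-\theta/2]$ and on $[0,\theta]$.

Take $Z=\Delta\mathbb Z$, $\Lambda=2M+2$, and barriers $M+1+\Lambda\mathbb Z$. At each zero $z$ that is not a barrier, put

$$a(z+hs)=hA(s),\qquad|s|\le\theta. \tag{9}$$

At a barrier use (9) for $s\ge0$, and put $a(z-u)=\kappa u$ for $0\le u\le h/\kappa$. Elsewhere put $a=h$. For small $h$ this function is $(\kappa,\Delta)$-admissible, because $1/\theta\ge4\kappa$.

**Lemma 11.** *Assume* (A1)–(A3) *with this function $a$, and fix $\Delta,\kappa,\theta$. For $L>0$ and $\delta\in(0,1)$ there are $L'\ge L$ and $\tau'>0$ such that the following holds for all small $h$. Suppose that, at a stopping time, agent $i$ is within $Lh$ of a zero $z$ that is not a barrier. Then, with conditional probability at least $1-\delta$, it stays within $L'h$ of $z$ up to and including the first time from then on at which $|e_t^i|>\tau'$, and forever if there is no such time.*

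*Proof.* See the appendix. ∎

### 5.2. Approximation of the weighted average

**Theorem 12.** *Assume* (A1)–(A2)*, and let $x_0$ have a bounded density with bounded support. For every $\varepsilon>0$ there are $\kappa,\Delta$ satisfying* (5) *and a $(\kappa,\Delta)$-admissible function $a$ such that the limit in Theorem 9 satisfies*

$$E|x^*-\pi^Tx_0|^2\le\varepsilon.$$

*These choices may depend on $G$, $p$, and the law of $x_0$.*

*Proof.* Choose $M$ with $x_0\in(-M,M)^n$ a.s. Write $e(x)=(H-I)x$ and $V(x)=\sum_i\pi_i(x^i-\pi^Tx)^2$. Then $\sum_i\pi_ie^i(x)^2\le4V(x)$. By strong connectivity there is $\mu>0$ such that

$$2\sum_i\pi_i(x^i-\pi^Tx)e^i(x)=-\sum_{i,k}\pi_iH_{ik}(x^i-x^k)^2\le-2\mu V(x).$$

For a nonempty proper set $U$ of agents, define $\nu_U^T=\mathbf 1^T(I-H_{UU})^{-1}$. Its entries are at least one. Let $K\ge1$ bound the sum of these entries over all $U$.

Put $\eta=4\kappa^2((2M+2)^2+\sigma^2)$. Fix $\Delta$, and then $\kappa$, so that (5) holds and

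$$\eta\le\min\Big(\frac\mu4,\frac1{4K}\Big),\qquad\Big(\Delta+\frac{4\eta M}\mu\Big)^2\le\frac\varepsilon2. \tag{10}$$

Let $\delta\in(0,1)$, to be fixed at the end. We will choose $\theta$ and then $h$.

*Step 1: the mean dynamics.* Let $\Gamma_i(e)=Eg(e+\bar w_{d_i})$. By (6) and the Cauchy–Schwarz inequality, on $[-M-1,M+1]^n$ we have

$$2\sum_i\pi_i(x^i-\pi^Tx)\Gamma_i(e^i(x))\le-\mu V(x),\qquad\Big|\sum_i\pi_i\Gamma_i(e^i(x))\Big|\le2\eta\sqrt{V(x)}. \tag{11}$$

Consider the equation $\dot X^i=\Gamma_i(e^i(X))$ with $X(0)=x_0$. The convex hull of its coordinates does not grow. By (11), $V(X(s))\le M^2\exp(-\mu s)$, and all coordinates converge to a number $\psi(x_0)$ satisfying

$$|\psi(x_0)-\pi^Tx_0|\le4\eta M/\mu. \tag{12}$$

Since $\psi(x+s\mathbf 1)=\psi(x)+s$, the level sets of $\psi$ have measure zero. Thus $\psi(x_0)$ lies a.s. in an open interval $\mathcal I\subset[-M,M]$ between consecutive zeros.

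Choose $\gamma>0$ and $T$ so that, with probability at least $1-\delta$, all coordinates of $X(T)$ lie in $\mathcal I$ at distance at least $2\gamma$ from its ends. The same then holds at all later times.

*Step 2: the transient misses the notches.* Let $\xi_t$ solve (3) with $a\equiv h$, the same noises, and $\xi_0=x_0$. For fixed noises and $h\le1/4$, each step of this recursion is the identity plus a smooth map with Lipschitz constant $2h$ in the maximum norm. It is therefore injective, with Jacobian determinant at least $(1-2h)^n$ in modulus. Hence the density of $\xi_t$ is bounded uniformly in $h$ and $t\le T/h$.

For small $h$, the points of $[-M-\frac12,M+\frac12]^n$ having a coordinate at which $a\ne h$ form a set of volume $O(\theta h)$. A union bound shows that $\xi_t$ visits this set by time $T/h$ with probability at most $C_T\theta$, where $C_T$ does not depend on $\theta$ or $h$. Fix $\theta$ with $C_T\theta\le\delta$.

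For each fixed $T'\ge T$, Doob's and Gronwall's inequalities give

$$\max_{t\le T'/h}|\xi_t-X(ht)|\to0\quad\text{in probability as }h\to0.$$

Given $b_0>0$, we can therefore take $T'$ large and then $h$ small so that the following holds with probability at least $1-3\delta$. At $t_1=\lfloor T'/h\rfloor$ we have $x_{t_1}=\xi_{t_1}$ and $V(x_{t_1})\le b_0$, and all agents are in $\mathcal I$ at distance at least $\gamma$ from its ends. We work on this $\mathcal F_{t_1}$-measurable event.

*Step 3: the group reaches an end of $\mathcal I$ together.* Let $t_2$ be the first time after $t_1$ at which some agent is within $Rh$ of an end of $\mathcal I$. It is finite by Theorem 9. Before $t_2$ all step sizes equal $h$, and at $t_2$ all agents are still in $\mathcal I$.

In this step $c,C$ denote positive constants independent of $h$, and $E_t$ denotes conditional expectation. For $t_1\le t<t_2$, write $V_t=V(x_t)$. By (11),

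$$E_tV_{t+1}-V_t\le-\mu hV_t+Ch^2,\qquad|V_{t+1}-V_t|\le C(h\sqrt{V_t}+h^2).$$

It follows that

$$E_tV_{t+1}^2-V_t^2\le-\mu hV_t^2+Ch^3.$$

Put $Q_t=\sum_i\pi_ix_t^i/\Gamma_i'(0)$. Each $\Gamma_i$ is odd with bounded third derivative, and $\pi^Te(x)=0$. Hence $|E_tQ_{t+1}-Q_t|\le ChV_t^{3/2}$. The conditional variance of $Q_{t+1}$ is at least $ch^2$, and $Q_t^2\le C_0$ up to time $t_2$ for a constant $C_0$. Therefore

$$E_tQ_{t+1}^2-Q_t^2\ge ch^2-ChV_t^{3/2}.$$

For $W_t=V_t^2+\sqrt h\,(C_0-Q_t^2)$, Young's inequality now gives

$$E_tW_{t+1}-W_t\le-\mu hV_t^2+Ch^{3/2}V_t^{3/2}+Ch^3-ch^{5/2}\le C'h^3-ch^{5/2}.$$

For small $h$, the process $W_{t\wedge t_2}$ is thus a nonnegative supermartingale, with $W_{t_1}\le b_0^2+C_0\sqrt h$. Given $b>0$, take $b_0$ and $h$ small enough. Then $\max_{i,k}|x_{t_2}^i-x_{t_2}^k|\le b$ outside a further event of probability at most $\delta$.

*Step 4: the group does not leave that end.* Let $z$ be the end approached at $t_2$. It is not a barrier. Put $u_t^i=\pm(x_t^i-z)$, with the sign that makes $u_t^i$ positive in $\mathcal I$.

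Set $L_1=R$. Recursively, let $L_k',\tau_k'$ be given by Lemma 11 for $L_k$ and $\delta$, and set $L_{k+1}=2KL_k'$. Let $\tau_*=\min(\tau_1',\dots,\tau_n',\Delta/2)$. These constants do not depend on $b,b_0,T'$, or $h$. Choose $b$, and then $b_0,T',h$ as above, so that also

$$2b(K/\delta)^{n-1}\le\tau_*/2,\qquad Rh\le b,\qquad L_n'h\le\tau_*/2. \tag{13}$$

Then $0<u_{t_2}^i\le2b$ for all $i$.

Mark the agents one at a time, starting at $t_2$. The $k$th mark is given as soon as an unmarked agent has $u_t^i\le L_kh$. Several marks may be given at the same time. Since increments are smaller than $Rh$, an agent has $u_t^i>0$ up to and including the time it is marked.

Let $\zeta\ge t_2$ be the first time at which some $|u_t^i|$ exceeds $\tau_*/2$ or, for some $k$, the $k$th marked agent has $|u_t^i|>L_k'h$. Before $\zeta$ we have $|e_t^i|\le\tau_*$. By Lemma 11, outside an event of probability at most $n\delta$, every marked agent obeys its bound up to and including $\zeta$.

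Consider a time before $\zeta$ at which exactly $k<n$ agents are marked. Let $U$ be the set of the others, all of which use the step size $h$. Put

$$Y_t=\sum_{i\in U}\nu_{U,i}u_t^i,\qquad\Sigma_t=\sum_{i\in U}u_t^i.$$

Then $\Sigma_t>2KL_k'h$ and $\max_i|u_t^i|\le\Sigma_t$. By (6), (10), and the definition of $\nu_U$,

$$E_tY_{t+1}-Y_t\le h\big(-\Sigma_t+KL_k'h+2\eta K\Sigma_t\big)\le0.$$

Thus $Y_t$, stopped at the next mark or at $\zeta$, is a nonnegative supermartingale. Except with probability $\delta$, the quantity $\max_{i\in U}u_t^i$ grows by at most the factor $K/\delta$ during this stage.

There are at most $n-1$ such stages. Outside all the exceptional events, (13) shows that neither condition defining $\zeta$ can occur. Hence $\zeta=\infty$ and $x^*=z$. Adding the exceptional probabilities gives

$$P\big(|x^*-\psi(x_0)|>\Delta\big)\le(2n+3)\delta.$$

By Corollary 7, $E|x^*-\pi^Tx_0|^4$ has a bound that does not depend on $\theta$ or $h$. By (10), (12), and the Cauchy–Schwarz inequality,

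$$E|x^*-\pi^Tx_0|^2\le\varepsilon/2+C_1\sqrt\delta,$$

with $C_1$ independent of $\delta$. A small enough $\delta$ completes the proof. ∎

## 6. Restrictions on general time-invariant rules

Fix any digraph, with neighbor sets $\mathcal N_i$, and consider

$$x_{t+1}^i=f_i\big(x_t^i,(y_t^{ik})_{k\in\mathcal N_i}\big), \tag{14}$$

where each $f_i$ is continuous. Initial states are deterministic in this section and the next. Define the closed sets

$$Z_i=\{z:f_i(z,y)=z\text{ for all }y\},\qquad Z^*=\bigcap_iZ_i.$$

**Theorem 13.** *Assume* (A1). *If $x_t$ converges in probability to $\xi$, then $\xi^i\in Z_i$ a.s. for every $i$. Consequently the following hold, for either notion of consensus.*

(i) *Suppose each increment $f_i(x,y)-x$ depends only on the differences $y^k-x$. If consensus is reached from some initial state, then no agent ever moves, whatever the initial state.*

(ii) *If consensus is reached from a dense set of initial states, then $Z^*$ is nowhere dense and contains the limit a.s.*

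(iii) *If consensus is reached from every initial state, then the limit is one fixed constant.*

*Proof.* Let

$$\Phi_i(x)=E\min\big(1,\ |f_i(x^i,(x^k+w_0^{ik})_{k\in\mathcal N_i})-x^i|\big).$$

This function is bounded and continuous, so

$$E\Phi_i(\xi)=\lim_tE\Phi_i(x_t)=\lim_tE\min(1,|x_{t+1}^i-x_t^i|)=0.$$

Since $p$ is positive and $f_i$ is continuous, $\Phi_i(x)=0$ implies $x^i\in Z_i$. This proves the first assertion.

In case (i), each $Z_i$ is nonempty and invariant under all translations, so it equals $\mathbb R$. For the other parts, note that every point of $(Z^*)^n$ is an equilibrium. If $Z^*$ contains an interval, an open set of initial states fails to reach consensus, which proves (ii). If $Z^*$ contains two points, some initial state fails, which proves (iii). ∎

## 7. Leader following and digraphs with a spanning tree

By Theorem 13, a follower can converge to a leader's constant state $\vartheta$ only if $\vartheta\in Z_i$. If it succeeds from a dense set of its own initial states, $Z_i$ contains no interval. Following an arbitrary real value, as in [7, section 6], is therefore impossible for rules of the form (14). Following a lattice value is possible. The rule below depends on $p$ and is not an averaging rule.

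**Lemma 14.** *Let $w_t$ be i.i.d. with the density in* (A1)*, and let $\Delta>0$. There is a continuous function $F$, satisfying $F(x+\Delta,y+\Delta)=F(x,y)+\Delta$, with the following property. If $\vartheta_t$ is a deterministic sequence tending to $\vartheta\in\Delta\mathbb Z$, and $x_0\notin\Delta\mathbb Z$, then the iterates $x_{t+1}=F(x_t,\vartheta_t+w_t)$ converge a.s. to $\vartheta$ at an exponential rate.*

*Proof.* Rescale so that $\Delta=1$. Let $k$ be the convolution of $p$ with the standard normal density. It is real analytic and Lipschitz, takes values in $(0,1/2)$, and vanishes at infinity. The function $e\mapsto Ek(e+w_0)$ also vanishes at infinity. Its Fourier transform is nonnegative and is positive near zero, so it has a strict maximum at $e=0$. Hence there is $k_0\in(0,1/2)$ such that $\chi=k_0-k$ satisfies

$$E\chi(w_0)<0<E\chi(j+w_0),\qquad j\in\mathbb Z\setminus\{0\}. \tag{15}$$

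Write $x=z+u$, where $z$ is a nearest integer, and put $v=y-z$. Let $r_1$ rise linearly from $0$ to $1$ as $|u|$ goes from $1/16$ to $1/8$. Let $r_2$ do so as $|u|$ goes from $1/8$ to $1/4$. Both are constant on either side of these ranges. Define

$$F(x,y)=z+(1-r_2)\big(u\,e^{\chi(v)}+r_1\sin v\big)+r_2v.$$

This function is continuous, and it is Lipschitz in $v$ uniformly in $x$. If $r_1=0$ and $u\ne0$, its value is not an integer. If $r_1>0$, it is a nonconstant analytic function of $v$. So a.s. no $x_t$ is an integer.

We claim that, for all large $t$, the conditional probability of converging to $\vartheta$ is bounded away from zero whenever $|u_t|\ge1/16$. There are three cases.

If $1/16\le|u|\le1/8$, a value of $v$ near a large multiple of $\pi$ multiplies $|u|$ by at least $e^{k_0/4}$ and keeps it below $1/2$.

If $1/8\le|u|\le1/4$, then $F$ increases by at least one between $v=2\pi j-\pi/2$ and $v=2\pi j+\pi/2$, for every integer $j$. It therefore takes a half-integer value in between, and nearby values of $v$ lead to $|u|\ge1/4$.

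In both cases the favorable noise values contain an interval of fixed length inside a fixed bounded set, whatever $\vartheta_t-z$ may be. So $|u|\ge1/4$ is reached in a bounded number of steps with probability bounded away from zero.

If $|u|\ge1/4$, the next state is $\vartheta_t+w_t$. It lies in any prescribed neighborhood of $\vartheta$ with probability bounded away from zero. While $|x_t-\vartheta|\le1/16$ and $t$ is large, the increments of $\ln|x_t-\vartheta|$ are bounded above by i.i.d. variables with negative mean, by (15). From a small enough neighborhood, convergence to $\vartheta$ thus has probability at least $1/2$. This proves the claim.

By Lévy's zero–one law, a.s. $|u_t|<1/16$ for all large $t$. The nearest integer is then eventually a constant $z$, and

$$t^{-1}\ln|u_t|\to E\chi(j+w_0)\quad\text{with }j=\vartheta-z.$$

This limit cannot be positive. By (15), $z=\vartheta$ and the limit is negative. ∎

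Call a rule *trivial* if one constant equals the consensus value a.s. for almost every initial state.

**Theorem 15.** *Assume* (A1) *and fix a digraph $G$. There is a nontrivial rule of the form* (14) *that achieves strong consensus from Lebesgue almost every initial state if and only if $G$ has a spanning tree, that is, a node with a directed path to every other node.*

*Proof.* Suppose $G$ has a spanning tree. Its roots form a strongly connected component with no incoming edge. If there are at least two roots, let them use (1) with (5). If there is only one, let it iterate $x\mapsto x-\frac{\Delta}{4\pi}\sin(2\pi x/\Delta)$. In either case, from almost every initial state, the roots converge a.s. to a common point of $\Delta\mathbb Z$.

Every other agent selects one neighbor that is closer to the roots and applies $F$ to its measurement of that neighbor. The neighbor's trajectory is independent of the noise on this link. Conditioning on that trajectory and applying Lemma 14 inductively gives strong consensus. The rule commutes with translation by $\Delta$, so it is nontrivial.

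Conversely, suppose $G$ has no spanning tree. Then there are two disjoint nonempty sets of agents with no incoming edges. They evolve independently, from initial states $x'$ and $x''$. Independent limits that agree a.s. are deterministic, so consensus gives constants $c'(x')=c''(x'')$ for almost every pair $(x',x'')$. By Fubini's theorem both functions equal a single constant almost everywhere. The rule is therefore trivial. ∎

## 8. Concluding remarks

Under (A1), agents that know their own states can reach exact consensus by a time-invariant memoryless averaging rule, at an almost sure exponential rate. They rely on a common origin and agree on a value in a discrete set. Theorem 13 shows that restrictions of this kind cannot be avoided by continuous rules.

The exponential rate is asymptotic and pathwise. We have not bounded the transient or obtained a mean square rate, and the analysis assumes exact real states. It would be of interest to quantify the transient and the effect of finite precision, and to find a single rule that works on all digraphs with a spanning tree.

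## Appendix

*Proof of Lemma 11.* Count time from the given stopping time and put $s_t=(x_t^i-z)/h$. For small $h$, on any fixed bounded range of $s_t$,

$$s_{t+1}=s_t+A(s_t)\,g(e_t^i+\bar w_t^i).$$

We will take $\tau'\le\tau$. Let $\zeta$ be the first time at which $|e_t^i|>\tau'$.

We first find $r>0$ such that, from $0<|s|<r$, the process stays in $[-\theta/2,\theta/2]$ through time $\zeta$ with probability at least $1-\delta/2$. From $s\in[-\theta/2,0)$, Lemma 5(ii) makes $|s_t|^{1/2}$ a supermartingale until exit or $\zeta$. The exit probability is thus at most $(2|s|/\theta)^{1/2}$.

On $(0,\theta]$, one step multiplies $s$ by $1+v_t^i/\theta$. This factor is at most $1+R/\theta$ in modulus. Since $\theta\le R/2$, before $\zeta$ it is negative with conditional probability at least some $q>0$. It suffices to choose $N_0$, and then $r$, such that

$$(1-q)^{N_0}\le\delta/4,\qquad\big(2r(1+R/\theta)^{N_0}/\theta\big)^{1/2}\le\delta/4.$$

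Next let $S_{t+1}=S_t+A(S_t)g(\bar w_t^i)$, with $S_0=s_0$. Outside $[-\theta,\theta]$ this chain moves as a nondegenerate symmetric random walk with increments smaller than $R$. It therefore visits $[-R,R]$ infinitely often. On $[-R,R]\setminus(-r/2,r/2)$ the function $A$ is bounded away from zero. From there, a bounded run of small steps toward zero ends in $(-r/2,r/2)$ with probability bounded away from zero. So the chain hits this interval a.s. from every starting point.

The probability of hitting it within $N$ steps is lower semicontinuous in the starting point and increases to one. By compactness, for some $N$ it exceeds $1-\delta/2$ throughout $[-L,L]$.

Put $D=1+R\operatorname{Lip}(A)$. For $t\le\min(N,\zeta)$ we have $|s_t-S_t|\le ND^N\tau'$. Choose $\tau'\le\tau$ so that this is below $r/2$. With probability at least $1-\delta/2$, either $\zeta\le N$ or $s_t$ enters $(-r,r)$ by time $N$. Up to time $N$ we have $|s_t|\le L+NR$. Together with the first part, this proves the lemma with $L'=L+NR+\theta$. There are finitely many agents, so the constants can be chosen to work for all of them. ∎

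## References

[1] V. Amelkin, F. Bullo, and A. K. Singh, *Polar opinion dynamics in social networks*, IEEE Trans. Automat. Control, 62 (2017), pp. 5650–5665.

[2] M. Benaïm and S. J. Schreiber, *Persistence and extinction for stochastic ecological models with internal and external variables*, J. Math. Biol., 79 (2019), pp. 393–431.

[3] G. Chen, L. Y. Wang, C. Chen, and G. Yin, *Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises*, IEEE Trans. Automat. Control, 62 (2017), pp. 6152–6167.

[4] S. Dasarathan, C. Tepedelenlioğlu, M. K. Banavar, and A. Spanias, *Robust consensus in the presence of impulsive channel noise*, IEEE Trans. Signal Process., 63 (2015), pp. 2118–2129.

[5] M. Huang, *Stochastic approximation for consensus: A new approach via ergodic backward products*, IEEE Trans. Automat. Control, 57 (2012), pp. 2994–3008.

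[6] M. Huang, S. Dey, G. N. Nair, and J. H. Manton, *Stochastic consensus over noisy networks with Markovian and arbitrary switches*, Automatica, 46 (2010), pp. 1571–1583.

[7] M. Huang and J. H. Manton, *Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior*, SIAM J. Control Optim., 48 (2009), pp. 134–161.

[8] M. Huang and J. H. Manton, *Stochastic consensus seeking with measurement noise: Convergence and asymptotic normality*, in Proceedings of the American Control Conference, Seattle, WA, 2008.

[9] S. Kar and J. M. F. Moura, *Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise*, IEEE Trans. Signal Process., 57 (2009), pp. 355–369.

[10] A. Kashyap, T. Başar, and R. Srikant, *Quantized consensus*, Automatica, 43 (2007), pp. 1192–1203.

[11] H. Kesten, *Accelerated stochastic approximation*, Ann. Math. Statist., 29 (1958), pp. 41–59.

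[12] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, Heidelberg, 2012.

[13] D. Lamberton, G. Pagès, and P. Tarrès, *When can the two-armed bandit algorithm be trusted?*, Ann. Appl. Probab., 14 (2004), pp. 1424–1454.

[14] T. Li, F. Wu, and J.-F. Zhang, *Multi-agent consensus with relative-state-dependent measurement noises*, IEEE Trans. Automat. Control, 59 (2014), pp. 2463–2468.

[15] T. Li and J.-F. Zhang, *Mean square average-consensus under measurement noises and fixed topologies: Necessary and sufficient conditions*, Automatica, 45 (2009), pp. 1929–1936.

[16] Y.-H. Ni and X. Li, *Consensus seeking in multi-agent systems with multiplicative measurement noises*, Systems Control Lett., 62 (2013), pp. 430–437.

[17] A. Plakhov and P. Cruz, *A stochastic approximation algorithm with step-size adaptation*, J. Math. Sci., 120 (2004), pp. 964–973.

[18] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, UK, 1991.

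[19] L. Xiao, S. Boyd, and S.-J. Kim, *Distributed average consensus with least-mean-square deviation*, J. Parallel Distrib. Comput., 67 (2007), pp. 33–46.
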